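# Error Bounds for Convex Programs with Randomly Perturbed Linear Terms and the Smoothed Complexity of SOR Schemes for Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let Gaussian noise of standard deviation $\sigma$ be added to the linear objective term and the right-hand side of a convex program whose variables and constraints number $N$ in all. With probability at least $1-\eta$ the following holds. If the perturbed program has a Karush-Kuhn-Tucker point of norm at most $R$, then the distance to it from any nonnegative point of norm at most $3R$ is $O(\sqrt N R/\sigma\eta)$ times the residual of that point. Strong convexity is not assumed. The bound holds for all continuous monotone variational inequalities, and for this class its order is best possible.

We apply the bound to linear programs with an arbitrary, unperturbed matrix of norm at most 1, taking $\sigma\le1\le R$. With the same probability and the same proviso on the solution, the quadratic regularization used by successive overrelaxation (SOR) methods is exact once its parameter is of order $\sigma^2\eta^2/N^{3/2}R^2$. If also the cost has norm at most $R$ and the matrix has no zero row, the linearly convergent scheme of Mangasarian and De Leone reaches accuracy $\tau$ in a number of SOR sweeps polynomial in $NR/\sigma\eta$ and $\log(1/\tau)$.

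AMS(MOS) Subject Classifications: 90C25, 90C05, 90C31, 47H05

Key Words: Error bounds, monotone operators, linear programs, exact regularization, SOR, smoothed analysis

## 1. Introduction

Our starting point is the linear program

$$\min_x\ cx\quad\text{subject to}\quad Ax\ge b,\ x\ge0 \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, together with its quadratic regularization

$$\min_x\ cx+\frac\varepsilon2xx\quad\text{subject to}\quad Ax\ge b,\ x\ge0 \tag{1.2}$$

When (1.1) is solvable, the solution of (1.2) is the least 2-norm solution of (1.1) for all positive $\varepsilon$ up to a threshold $\bar\varepsilon>0$ [16]. The dual of (1.2) can be solved by SOR without disturbing the sparsity of $A$. Since $\bar\varepsilon$ is not known, Mangasarian and De Leone [15] decrease $\varepsilon$ geometrically and use an error bound for strongly convex programs to decide how accurately each stage must be solved. They obtain linear convergence in the number of stages.

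The cost of this scheme depends on two quantities that [15] does not estimate: the size of $\bar\varepsilon$, and the number of sweeps in a stage. The dimensions and the norms of the data and solution do not control $\bar\varepsilon$ in the worst case. For the problem of minimizing $-\tau x$ over $0\le x\le1$, for instance, $\bar\varepsilon=\tau$.

We show that such behavior is rare for every matrix $A$. Scale $A$ so that $\|A\|\le1$, put $N=m+n$, and add noise of size $\sigma\le1$ to $b$ and $c$ only. Outside an event of probability $\eta$, a program with a primal-dual solution of norm at most $R$, where $R\ge1$, satisfies

$$\bar\varepsilon\ \ge\ \frac{\sigma^2\eta^2}{CN^{3/2}R^2} \tag{1.3}$$

This is Theorem 3.2. If moreover $\|c\|\le R$ and $A$ has no zero row, the whole scheme takes polynomially many sweeps (Theorem 3.7). No condition number of $A$ enters either result.

Both rest on our main result, Theorem 2.3, which concerns arbitrary monotone operators. For convex programs it gives, under the same noise and the same proviso on the solution, the error bound

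$$\|z-\bar z\|\ \le\ C\,\frac{\sqrt N R}{\sigma\eta}\,\rho(z)\qquad\text{for } z\ge0,\ \|z\|\le3R \tag{1.4}$$

where $\rho(z)$ is the Karush-Kuhn-Tucker (KKT) residual. The deterministic bound of [15] requires strong convexity, is of order $\frac12$, and controls the primal variables. The bound (1.4) needs only convexity, is of order 1, and controls the multipliers too. For monotone variational inequalities its constant is optimal up to an absolute factor (Example 2.5). It gives a restarted extragradient method a polynomial linear rate on any such problem with a Lipschitz operator, including semidefinite programs (Theorem 2.6). On (1.1) that method finds the optimal basis with $O(\sqrt NR/\sigma\eta)$ matrix-vector products, up to a logarithm (Corollary 3.3). All these statements concern the perturbed problem.

González-Sanz and Nutz [12] give a formula for $\bar\varepsilon$. Friedlander, Kubal, Plan and Scott [11] estimate it for Gaussian costs in terms of the normal cones of the feasible set. Linear convergence with problem-dependent constants is proved for SOR by Luo and Tseng [14] and for restarted primal-dual methods by Applegate, Hinder, Lu and Lubin [3]. Cole, Hertrich, Tao and Végh [7] obtain a rate polynomial in a circuit imbalance of $A$, a quantity which can be exponential for natural matrices [5].

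Smoothed analysis is due to Spielman and Teng [20]. The closest polynomial bounds for first-order methods known to us are those of Anagnostides and Sandholm [2] for matrix games and of Xiong [22] for linear programs. Like the condition estimates of [9], they require the matrix itself to be random or randomly perturbed. Noise that leaves the matrix intact is used for the simplex method by Kelner and Spielman [13] and by Bach, Black, Huiberts and Kafer [4], and our Lemma 3.1 is similar to the slack estimates in [4].

That an inequality like (1.4) holds almost surely with some finite constant follows from Mignot's differentiability theorem [17]. For gradient maps, quantitative statements of this type come from the Alexandrov-Bakelman-Pucci method of touching paraboloids [6]. A KKT map is not a gradient, and for a linear program it is skew-symmetric. We instead use Minty's parametrization [18] and the area formula, as Alberti and Ambrosio [1] do. The new step is Lemma 2.2, which shows that a failure of the error bound forces a fixed proportion of Gaussian volume to be lost nearby, whatever the dimension.

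The notation is as follows. The scalar product is $xy$, the symbol $\|\cdot\|$ denotes the 2-norm and its subordinate matrix norm, $x_+$ is the positive part of $x$, and $e_i$ is the $i$th unit vector. The normal cone of a convex set $X$ at $z$ is $N_X(z)$. A set $G\subset\mathbb R^N\times\mathbb R^N$ is monotone if $(z-z')(q-q')\ge0$ for all $(z,q),(z',q')\in G$. We write $\xi$ for a standard Gaussian vector in $\mathbb R^N$, $\gamma_v$ for the law of $\sqrt v\,\xi$, and $\Phi$ for the standard normal distribution function. A compact set $Z$ has diameter $D(Z)$ and Gaussian width $W(Z):=E\max_{z\in Z}\xi z$. Restricting this maximum to two points shows that

$$D(Z)\le\sqrt{2\pi}\,W(Z) \tag{1.5}$$

The letters $C,C_0,C_1$ denote absolute constants unless stated otherwise. In a fraction written with a slash, the whole product after the slash is the denominator.

## 2. Error Bounds for Randomly Perturbed Convex Programs

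Let $X\subset\mathbb R^N$ be nonempty, closed and convex, and let $F:X\to\mathbb R^N$ be continuous and monotone. For $q\in\mathbb R^N$ consider the variational inequality

$$\bar z\in X,\qquad (F(\bar z)-q)(z-\bar z)\ge0\quad\text{for all } z\in X \tag{2.1}$$

with residual

$$\rho(z):=\operatorname{dist}\big(q,\ F(z)+N_X(z)\big),\qquad z\in X \tag{2.2}$$

The KKT conditions of $\min\{f(x)\mid g(x)\le0,\ x\ge0\}$, with $f$ and $g$ convex and differentiable, have this form with

$$z=(x,u),\qquad X=\mathbb R^N_+,\qquad F(z)=\big(\nabla f(x)+u\nabla g(x),\,-g(x)\big)$$

The vector $q=(q',q'')$ replaces $f(x)$ by $f(x)-q'x$ and $g(x)$ by $g(x)+q''$. Here $\rho(z)$ is the norm of the vector whose $i$th entry is $F_i(z)-q_i$ if $z_i>0$, and $\min\{0,F_i(z)-q_i\}$ if $z_i=0$.

We use three classical results.

(A) *Debrunner-Flor theorem* [8]. Let $Z$ be nonempty, compact and convex, let $G\subset Z\times\mathbb R^N$ be monotone, and let $h:Z\to\mathbb R^N$ be continuous. Then $G\cup\{(z,h(z))\}$ is monotone for some $z\in Z$.

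(B) *Area formula* [10]. If $Q:\mathbb R^N\to\mathbb R^N$ is Lipschitz and $k\ge0$ is measurable, then $\int k(p)\,|\det\nabla Q(p)|\,dp=\int\sum_{Q(p)=q}k(p)\,dq$.

(C) *Stein's maximal theorem* [21], for the Ornstein-Uhlenbeck semigroup. If $k^*(p):=\sup_{0<s<1}|E\,k(\sqrt{1-s^2}\,p+s\xi)|$, then $\int(k^*)^2d\gamma_1\le C\int k^2d\gamma_1$, with $C$ independent of $N$.

In the next two lemmas, $Z$ is a compact convex set containing 0 with $W:=W(Z)\le1/\pi$, and $G$ is maximal among the monotone subsets of $Z\times\mathbb R^N$. The first lemma associates with $G$ a map that almost preserves Gaussian measure.

**2.1 Lemma** Every $p\in\mathbb R^N$ has a unique decomposition $p=z(p)+Q(p)$ with $(z(p),Q(p))\in G$, and

$$\|z(p)-z(p')\|^2+\|Q(p)-Q(p')\|^2\le\|p-p'\|^2 \tag{2.3}$$

For almost every $q$ there is exactly one point $S(q)$ with $(S(q),q)\in G$. The Jacobian $J:=|\det\nabla Q|$ lies in $[0,1]$ almost everywhere, and for every Borel set $V$ and every $v\ge1$

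$$\int_VJ\,d\gamma_v\ \ge\ \gamma_v\{q\mid q+S(q)\in V\}-2W \tag{2.4}$$

**Proof** The decomposition exists by (A) with $h(z)=p-z$ and the maximality of $G$. Monotonicity gives (2.3), which implies uniqueness and $J\le1$.

For each $q$, the continuous map $p\mapsto q+z(p)$ has a fixed point in $q+Z$ by Brouwer's theorem. Hence $Q$ is onto. The fiber $Q^{-1}(q)=q+\{z\mid(z,q)\in G\}$ is convex, again by maximality. Applying (B) to indicators of balls shows that almost every fiber is countable, and therefore a single point $q+S(q)$. Thus

$$\int k(p)J(p)\,dp=\int k(q+S(q))\,dq \tag{2.5}$$

for measurable $k\ge0$. In particular

$$\int_VJ\,d\gamma_v=\int_{\{q+S(q)\in V\}}\exp\Big(-\frac{qS(q)+\frac12\|S(q)\|^2}{v}\Big)\,d\gamma_v(q)$$

The integrand is at least $1-\big(\max_{z\in Z}qz+\frac12D(Z)^2\big)/v$. The subtracted term is nonnegative because $0\in Z$. By (1.5) its integral over $\mathbb R^N$ is at most $W+\pi W^2\le2W$. ∎

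The second lemma shows that if $Q$ shortens a single distance appreciably, then it loses a fixed proportion of volume at that scale. The comparison is a Gaussian form of the two-ball case of the Kneser-Poulsen inequality.

**2.2 Lemma** Let $d:=\|p-p'\|>0$ and $\|Q(p)-Q(p')\|\le d/\sqrt2$. If $d\le s<2d$ and $\|a-p\|\le s$, then

$$E\,\big[1-J(a+s\xi)\big]\ \ge\ c_0:=1/33000 \tag{2.6}$$

**Proof** Let $\varphi$ be the density of $s\xi$, and define

$$H(y):=\max\{\varphi(y-p),\varphi(y-p')\},\qquad h(y):=\max\{\varphi(y-Q(p)),\varphi(y-Q(p'))\}$$

The maximum of two translates of $\varphi$ at distance $t$ has integral $2\Phi(t/2s)$. Since $Q$ is nonexpansive, $H(y)\le h(Q(y))$ for all $y$. By (2.5) it follows that $\int HJ\le\int h$. Therefore

$$\int H\,(1-J)\ \ge\ 2\Phi\Big(\frac d{2s}\Big)-2\Phi\Big(\frac d{2\sqrt2\,s}\Big)\ \ge\ \frac ds\Big(1-\frac1{\sqrt2}\Big)\Phi'(\tfrac12)\ \ge\ \frac1{20}$$

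Denote the left side of (2.6) by $\lambda$. For any $a'$ we have $\int\varphi(y-a')^2/\varphi(y-a)\,dy=\exp(\|a'-a\|^2/s^2)$. The Cauchy-Schwarz inequality and $(1-J)^2\le1-J$ then give

$$\int\varphi(y-a')\,(1-J(y))\,dy\le\sqrt\lambda\,\exp\big(\|a'-a\|^2/2s^2\big)$$

Take $a'=p$ and $a'=p'$, which lie within $s$ and $2s$ of $a$ respectively, and add. We obtain $1/20\le(e^{1/2}+e^2)\sqrt\lambda$, which implies (2.6). ∎

The main result follows by combining the two lemmas with (C).

**2.3 Theorem** (Error bound for monotone sets) Let $Z\subset\mathbb R^N$ be nonempty, compact and convex, and let $G\subset Z\times\mathbb R^N$ be monotone. Let $q=q_0+\sigma\xi$ with $q_0$ arbitrary and $\sigma>0$, and let $\kappa>0$. Outside an event of probability at most

$$C_0\,\frac{W(Z)}{\sigma\kappa}\,\log\Big(2+\frac{\sqrt N\,D(Z)}{\sigma\kappa}\Big) \tag{2.7}$$

every $\bar z$ with $(\bar z,q)\in G$ satisfies

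$$\|z-\bar z\|\le\kappa\,\|q'-q\|\qquad\text{for all }(z,q')\in G \tag{2.8}$$

**Proof** Translate both variables, then divide $q$ by $\sigma$ and $z$ by $\sigma\kappa$. This preserves monotonicity and reduces the theorem to the case $q_0=0$, $\sigma=\kappa=1$, $0\in Z$. Write $W=W(Z)$ and $D=D(Z)$. We may assume $0<W\le1/\pi$, because $Z$ is a point if $W=0$, and (2.7) exceeds 1 if $W>1/\pi$ and $C_0\ge5$. Enlarging $G$ only strengthens the assertion, so by Zorn's lemma we may take $G$ maximal in $Z\times\mathbb R^N$.

Put $k:=1-J$. Taking $V=\mathbb R^N$ in (2.4) gives

$$\int k\,d\gamma_v\le2W\qquad\text{for all } v\ge1 \tag{2.9}$$

Let $s_0:=(\sqrt N+1/W)^{-1}$, and let $s$ range over the integer powers of 2. Define

$$\begin{aligned}
V_1&:=\{p\mid\|p\|>1/s_0\}\\
V_2&:=\{p\mid E\,k(\sqrt{1-s^2}\,p+s\xi)\ge c_0\ \text{ for some } s\le s_0\}\\
V_3&:=\{p\mid E\,k(p+s\xi)\ge c_0\ \text{ for some } s \text{ with } s_0<s<4D\}
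\end{aligned}$$

and let $V$ be their union.

We claim that $p:=\bar z+q$ lies in $V$ whenever (2.8) fails. Let $(z,q')\in G$ satisfy $\|z-\bar z\|>\|q'-q\|$. Put $p':=z+q'$ and $d:=\|p-p'\|$. Then $Q(p)=q$ and $Q(p')=q'$, so (2.3) gives $d^2>2\|Q(p)-Q(p')\|^2$. Also $d<2\|z-\bar z\|\le2D$. Choose the power of 2 with $d\le s<2d$, so that $s<4D$.

If $s>s_0$, Lemma 2.2 with $a=p$ gives $p\in V_3$. If $s\le s_0$ and $p\notin V_1$, the point $a:=\sqrt{1-s^2}\,p$ satisfies $\|a-p\|\le s^2\|p\|\le s$, and Lemma 2.2 gives $p\in V_2$. This proves the claim.

Almost surely $\bar z=S(q)$. Hence by (2.4), the bound (2.8) holds outside an event of probability at most $\gamma_1(V)+2W$. It remains to estimate the three sets. Gaussian concentration of the norm gives

$$\gamma_1(V_1)\le\exp(-1/2W^2)\le W$$

By (C), the inequality $k^2\le k$ and (2.9),

$$\gamma_1(V_2)\le c_0^{-2}\int(k^*)^2\,d\gamma_1\le2Cc_0^{-2}\,W$$

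For fixed $s$, the $\gamma_1$-mean of $p\mapsto E\,k(p+s\xi)$ equals $\int k\,d\gamma_{1+s^2}\le2W$. By (1.5), $4D/s_0\le4\sqrt ND+11$. Markov's inequality, summed over the powers of 2 between $s_0$ and $4D$, therefore yields

$$\gamma_1(V_3)\le2c_0^{-1}\,W\,\big(1+\log_2(4\sqrt ND+11)\big)$$

The sum of these estimates is bounded by (2.7) for a suitable $C_0$. ∎

**2.4 Corollary** (Linear error bound without strong convexity) There is an absolute constant $C_1\ge1$ with the following property. Let $q=q_0+\sigma\xi$, $R>0$, $\eta\in(0,1)$ and

$$\kappa:=C_1\frac{\sqrt N\,R}{\sigma\eta} \tag{2.10}$$

With probability at least $1-\eta$, if (2.1) has a solution $\bar z$ with $\|\bar z\|\le R$, then

$$\|z-\bar z\|\le\kappa\,\rho(z)\qquad\text{for all } z\in X \text{ with }\|z\|\le3R \tag{2.11}$$

**Proof** Apply Theorem 2.3 to the ball $Z$ of radius $3R$ about 0 and to the graph of $F+N_X$ over $X\cap Z$. Here $W(Z)\le3\sqrt NR$ and $D(Z)=6R$. So (2.7) is at most $3C_0(\eta/C_1)\log8$, which is at most $\eta$ for $C_1=7C_0$. ∎

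The dependence of (2.10) on $N$, $R$, $\sigma$ and $\eta$ cannot be improved.

**2.5 Example** Let $F=0$, $q_0=0$ and $X=[-a,a]^N$ with $a=R/\sqrt N$. The solution has components $\bar z_i=a\operatorname{sign}q_i$ and norm $R$. Reversing its $i$th component gives a point at distance $2a$ with residual $|q_i|$. Hence (2.11) fails for a given $\kappa$ whenever $\min_i|q_i|<2a/\kappa$. By independence, the probability of this event is at least a positive absolute constant times $\min\{1,\sqrt NR/\sigma\kappa\}$.

We next turn the error bound into a rate of convergence, using the restart idea of [3]. Let $F$ be Lipschitz on $X$ with constant $L>0$, put $\tilde F:=F-q$, and let $\Pi$ be the projection onto $X$. A *cycle* starts from $z^0\in X$, performs the extragradient steps

$$\hat z^k=\Pi\big(z^k-\tilde F(z^k)/L\big),\qquad z^{k+1}=\Pi\big(z^k-\tilde F(\hat z^k)/L\big),\qquad 0\le k<K \tag{2.12}$$

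and returns the average $\tilde z$ of $\hat z^0,\dots,\hat z^{K-1}$. The first cycle starts from $\Pi(0)$, and each later one from the preceding output.

**2.6 Theorem** (Polynomial linear rate for monotone problems) Let $F$ be Lipschitz with constant $L$, let $\kappa$ be given by (2.10), and let $K=\lceil13L\kappa\rceil$. On the event of Corollary 2.4, if (2.1) has a solution $\bar z$ with $\|\bar z\|\le R$, then the output of cycle $j$ lies within $2^{-j}R$ of $\bar z$.

**Proof** Since $\|\Pi(0)-\bar z\|\le R$, it suffices to show that a cycle with $\|z^0-\bar z\|\le R$ halves the error. We start from the standard estimate for (2.12), as in [19]. For $z\in X$, the two projection inequalities give

$$\begin{aligned}\tfrac2L\tilde F(\hat z^k)(\hat z^k-z)\le{}&\|z^k-z\|^2-\|z^{k+1}-z\|^2\\&-\|z^k-\hat z^k\|^2-\|z^{k+1}-\hat z^k\|^2+\tfrac2L\big(\tilde F(\hat z^k)-\tilde F(z^k)\big)(\hat z^k-z^{k+1})\end{aligned}$$

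The second line is nonpositive by the Lipschitz condition. Summing and using monotonicity, we get

$$\tilde F(z)(\tilde z-z)\le\frac L{2K}\|z^0-z\|^2\qquad\text{for all } z\in X \tag{2.13}$$

The choice $z=\bar z$ in the one-step estimate shows that $\|z^k-\bar z\|\le R$ for all $k$. Because $\bar z=\Pi(\bar z-\tilde F(\bar z)/L)$, it follows that $\|\hat z^k-\bar z\|\le2R$, and so $\|\tilde z-\bar z\|\le2R$.

Now let $z\in X$ solve the strongly monotone problem

$$\big(\tilde F(z)+(z-\tilde z)/\kappa\big)(y-z)\ge0\qquad\text{for all } y\in X$$

and put $t:=\|z-\tilde z\|$. Then $\rho(z)\le t/\kappa$. Taking $y=\bar z$ and using monotonicity gives $\|z-\bar z\|\le\|\tilde z-\bar z\|\le2R$. Thus (2.11) applies, and $\|z-\bar z\|\le t$.

Taking $y=\tilde z$ and using (2.13) gives $t^2\le L\kappa\|z^0-z\|^2/2K$. Hence

$$5t\le\|z^0-z\|\le\|z^0-\bar z\|+t$$

Consequently $\|\tilde z-\bar z\|\le2t\le\frac12\|z^0-\bar z\|$. ∎

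**2.7 Remark** For a conic program $\min\{cx\mid Ax-b\in K_1,\ x\in K_2\}$ with closed convex cones, take $X=K_2\times K_1^*$, $F(x,u)=(-A^Tu,Ax)$ and $q=(-c,b)$. Theorem 2.6 then covers second-order cone and semidefinite programs with $L=\|A\|$.

If $X$ is compact, Theorem 2.3 can be applied with $Z=X$, which may remove almost all dependence on the dimension. For a product of two unit simplices, as in a matrix game, $W(X)\le2\sqrt{2\log N}$ and $D(X)\le2$. The error bound and the rate then hold with $\kappa=C(\log N)^{3/2}/\sigma\eta$.

## 3. Application to the Regularization Threshold and to SOR for Linear Programs

We return to (1.1). Throughout this section $A$ is a fixed matrix with $\|A\|\le1$. The vectors $b$ and $c$ are obtained from arbitrary vectors by adding independent Gaussian noise of standard deviation $\sigma\le1$ to each component. We fix $R\ge1$ and $\eta\in(0,1)$, and set

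$$\kappa:=\frac{2C_1\sqrt NR}{\sigma\eta},\qquad\delta:=\frac{\sigma\eta}{2N},\qquad\varepsilon_*:=\frac\delta{\kappa R}=\frac{\sigma^2\eta^2}{4C_1N^{3/2}R^2},\qquad P:=\frac{2NR}{\sigma\eta} \tag{3.1}$$

A pair $z=(x,u)$ solves (1.1) and its dual if and only if

$$z\ge0,\quad w:=Mz-q\ge0,\quad zw=0,\qquad\text{where } M:=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\quad q:=\begin{pmatrix}-c\\b\end{pmatrix} \tag{3.2}$$

This is (2.1) with $F(z)=Mz$ and $X=\mathbb R^N_+$. For a solution $\bar z=(\bar x,\bar u)$ we write $\bar w=(\bar v,\bar y)$, so that $\bar v=c-A^T\bar u$ and $\bar y=A\bar x-b$.

**3.1 Lemma** With probability at least $1-\eta/2$, if (3.2) is solvable then its solution is unique and $\bar z_i+\bar w_i>\delta$ for all $i$.

**Proof** Discard the null set of $q$ lying in a proper subspace spanned by columns of $[M,\ -I]$. For every other $q$, a solution of (3.2) expresses $q=Mz-w$ by exactly $N$ linearly independent columns. Hence $z_i+w_i>0$ for all $i$, and there are finitely many solutions. The solution set is convex, so there is at most one.

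Let $U$ be the set of remaining $q$ whose solution has $0<\bar z_i\le\delta$, and let $h:=Me_i$. If $q\in U$ and $t>0$, then $\bar z+te_i$ solves (3.2) for $q+th$, with the same $\bar w$. By uniqueness, $q+th\in U$ forces $t<\delta$. Thus $U$ is empty if $h=0$. Otherwise $U$ meets every line parallel to $h$ in a set of diameter at most $\delta\|h\|\le\delta$, and so has probability at most $\delta/\sigma\sqrt{2\pi}$.

The same argument with $h=-e_i$ applies to the event $0<\bar w_i\le\delta$. These $2N$ events have total probability at most $\eta/\sqrt{2\pi}\le\eta/2$. ∎

Let $\mathcal E$ be the intersection of the event of Lemma 3.1 with that of Corollary 2.4, the latter taken with $\eta/2$ in place of $\eta$. The probability of $\mathcal E$ is at least $1-\eta$.

**3.2 Theorem** (Polynomial bound for the regularization threshold) On the event $\mathcal E$, if (1.1) has a primal-dual solution with $\|(\bar x,\bar u)\|\le R$, then $\bar x$ solves (1.2) for every $\varepsilon\in(0,\varepsilon_*]$.

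**Proof** Let $I$ and $J$ be the supports of $\bar u$ and $\bar x$, let $\alpha$ be the support of $\bar z$, and put $B:=A_{IJ}$. Let $d$ be supported on $\alpha$. Since $\bar w$ is positive outside $\alpha$, the point $\bar z+td$ has residual $t\|M_{\alpha\alpha}d_\alpha\|$ for small $t>0$. By (2.11), $\|d_\alpha\|\le\kappa\|M_{\alpha\alpha}d_\alpha\|$. So both $B$ and $B^T$ are injective, $B$ is square (possibly empty), and

$$\|B^{-1}\|\le\kappa \tag{3.3}$$

For $t\ge0$ define $s(t)=(u(t),v(t))$ by

$$u(t)_I:=\bar u_I+tB^{-T}\bar x_J,\qquad u(t)_{I^c}:=0,\qquad v(t):=c+t\bar x-A^Tu(t) \tag{3.4}$$

Then $v(t)_J=0$. Moreover $u(t)_I$ and $v(t)_{J^c}$ differ from $\bar u_I$ and $\bar v_{J^c}$ by at most $t\kappa R$ in norm. For $t\le\varepsilon_*$ this is at most $\delta$, so $s(t)\ge0$ by Lemma 3.1. Hence $\bar x$ and the multipliers $s(\varepsilon)$ satisfy the KKT conditions of (1.2). ∎

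**3.3 Corollary** (Identification of the optimal basis) Under the assumptions of Theorem 3.2, the method (2.12) determines the optimal basis $(I,J)$ with $O(\kappa\log P)$ multiplications by $A$ and $A^T$.

**Proof** Apply Theorem 2.6 with $L=1$. Since $P=R/\delta$, after $\lceil\log_2 4P\rceil$ cycles we have $\|z-\bar z\|\le\delta/4$. Each number $z_i-(Mz-q)_i$ is then within $\delta/2$ of $\bar z_i-\bar w_i$. By Lemma 3.1 it is positive exactly when $\bar z_i>0$. ∎

We now count the sweeps of the SOR scheme. The dual of (1.2) is

$$\min_{s=(u,v)\ge0}\ \theta_\varepsilon(s):=\tfrac12\|A^Tu+v-c\|^2-\varepsilon bu \tag{3.5}$$

As in [15], each $s\ge0$ has a primal point $x$ and a residual $r\ge0$, given by

$$x:=\frac{A^Tu+v-c}\varepsilon,\qquad r^2:=|xv+u(Ax-b)|+\|(b-Ax)_+\|_\infty+\|(-x)_+\|_\infty \tag{3.6}$$

The Hessian of $\theta_\varepsilon$ is $H:=T^TT$, where $T(u,v):=A^Tu+v$. We assume that $A$ has no zero row, so that $0<H_{jj}\le1$.

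**3.4 Definition** (SOR scheme) Fix $\omega\in(0,2)$, $\mu\in(0,1)$ and $\nu\in(0,\mu^{1/2})$. A *sweep* replaces $s_j$ by $(s_j-\omega\,\partial_j\theta_\varepsilon(s)/H_{jj})_+$ for $j=1,\dots,N$ in turn. *Stage* $i=0,1,\dots$ sets $\varepsilon=\mu^i$ and performs sweeps until $r\le\nu^i$. Stage 0 starts from $s=0$, and each later stage starts where the preceding one ended. The primal point at the end of stage $i$ is $x^i$.

This is the scheme of [15, Theorem 3.7], with its stopping rule in the geometric form used in the proof of that theorem.

For the rest of the section we work under the assumptions of Theorem 3.2, with $\|c\|\le R$ and $0<\varepsilon\le1$. Progress is measured by

$$\psi_\varepsilon(s):=\tfrac12\|x-\bar x\|^2+(\bar yu+\bar xv)/\varepsilon \tag{3.7}$$

This function is nonnegative for $s\ge0$. Expanding the square shows that $\varepsilon^2\psi_\varepsilon-\theta_\varepsilon$ is constant. Let $\Gamma_\varepsilon(s):=\psi_\varepsilon(s)-\inf_{s'\ge0}\psi_\varepsilon(s')$. For $\varepsilon\le\varepsilon_*$ we have $\Gamma_\varepsilon=\psi_\varepsilon$, because $s(\varepsilon)\ge0$ and $\psi_\varepsilon(s(\varepsilon))=0$.

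**3.5 Lemma** Let $s\ge0$, $\psi=\psi_\varepsilon(s)$, $\Gamma=\Gamma_\varepsilon(s)$ and $\Lambda:=3\sqrt NR$. Then

(a) $\|s-s(\varepsilon)\|\le6\kappa\varepsilon\,(\sqrt\psi+\psi/\delta)$;

(b) $r^2\le\Gamma+(2R+2+\sqrt{2\psi})\sqrt{2\Gamma}$;

(c) $\psi\le\Lambda r^2/\varepsilon+R^2/2$;

(d) $\|x-\bar x\|^2\le\Lambda r^2/\varepsilon$, provided $\varepsilon\le\varepsilon_*$.

**Proof** (a) Write $s-s(\varepsilon)=d'+d''$, where $d'$ contains the components $u_{I^c}$ and $v_J$, and $d''$ the others. The former vanish in $s(\varepsilon)$, and their coefficients in $\bar yu+\bar xv$ exceed $\delta$. Hence $\|d'\|\le\varepsilon\psi/\delta$. Since $T(d'+d'')=\varepsilon(x-\bar x)$ and $\|T\|\le\sqrt2$,

$$\|Td''\|\le\sqrt2\,\varepsilon\,(\sqrt\psi+\psi/\delta)$$

The $J$-components of $Td''$ equal $B^T$ times the $u_I$-part of $d''$. By (3.3) that part has norm at most $\kappa\|Td''\|$. The other components of $Td''$ then bound the $v_{J^c}$-part by $(1+\kappa)\|Td''\|$. Adding these bounds and using $\kappa\ge1$ gives (a).

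(b) By (a) the level sets of (3.5) are bounded, so it has a solution $s^*$. Let $x^*$ be the associated primal point. The gradient $\nabla\theta_\varepsilon(s^*)=\varepsilon(Ax^*-b,\,x^*)$ is nonnegative and orthogonal to $s^*$. Therefore

$$\Gamma=\tfrac12\|x-x^*\|^2+\big(x^*v+u(Ax^*-b)\big)/\varepsilon$$

with both terms nonnegative. Each of the last two terms of $r^2$ is at most $\|x-x^*\|\le\sqrt{2\Gamma}$. For the first term,

$$xv+u(Ax-b)=x^*v+u(Ax^*-b)+(x-x^*)(c+\varepsilon x)$$

and $\|c+\varepsilon x\|\le2R+\sqrt{2\psi}$. This gives (b).

(c), (d) We use the argument of [15, Theorem 2.2]. For $0\le t\le\varepsilon_*$, the vectors $u(t)$ and $v(t)$ are nonnegative, with 2-norms at most $3R$ and hence 1-norms at most $\Lambda$. By complementarity,

$$(c+t\bar x)(x-\bar x)=u(t)(Ax-b)+v(t)x$$

Consequently

$$\bar yu+\bar xv=xv+u(Ax-b)+(c+\varepsilon x)(\bar x-x)\le\Lambda r^2+(\varepsilon x-t\bar x)(\bar x-x)$$

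The choice $t=0$ gives $\psi\le\Lambda r^2/\varepsilon+\frac12(\|\bar x\|^2-\|x\|^2)$, and hence (c). The choice $t=\varepsilon$ gives (d), since the left side is nonnegative. ∎

**3.6 Lemma** Let a sweep take $s\ge0$ to $s^+$. Write $\psi,\psi^+$ for the values of $\psi_\varepsilon$ at these points, and $\Gamma^+=\Gamma_\varepsilon(s^+)$. Then $\psi^+\le\psi$, and for a constant $C_\omega$ depending only on $\omega$,

$$(\Gamma^+)^2\le C_\omega N\kappa^2\,\psi^+\,(1+\psi^+/\delta^2)\,(\psi-\psi^+) \tag{3.8}$$

**Proof** This is the usual descent argument for SOR [14], with Lemma 3.5(a) as the error bound. Let $d:=s^+-s$, and let $g_j$ be the partial derivative used in the $j$th update. That update satisfies

$$(g_j+H_{jj}d_j/\omega)(t-s_j^+)\ge0\qquad\text{for all } t\ge0 \tag{3.9}$$

Taking $t=s_j$ and adding the decreases of the $N$ updates, we get

$$\varepsilon^2(\psi-\psi^+)\ge\Big(\frac1\omega-\frac12\Big)\sum_jH_{jj}d_j^2 \tag{3.10}$$

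Let $s^*$ solve (3.5). Convexity and (3.9) with $t=s_j^*$ give $\varepsilon^2\Gamma^+\le\zeta(s^+-s^*)$, where

$$\zeta_j:=\partial_j\theta_\varepsilon(s^+)-g_j-H_{jj}d_j/\omega=\sum_{l\ge j}H_{jl}d_l-H_{jj}d_j/\omega$$

We have $\sum_{j,l}H_{jl}^2/H_{ll}\le N\|T\|^2\le2N$ and $H_{jj}\le1$. Hence

$$\|\zeta\|\le\big(\sqrt{2N}+1/\omega\big)\Big(\sum_jH_{jj}d_j^2\Big)^{1/2}$$

Finally, Lemma 3.5(a) applied to $s^+$ and to $s^*$ gives $\|s^+-s^*\|\le12\kappa\varepsilon(\sqrt{\psi^+}+\psi^+/\delta)$. Combining these bounds with (3.10) yields (3.8), the powers of $\varepsilon$ canceling. ∎

**3.7 Theorem** (Polynomial smoothed complexity of the SOR scheme) Let $\|A\|\le1$, let $A$ have no zero row, and let $b$ and $c$ be perturbed as above, with $\sigma\le1\le R$. With probability at least $1-\eta$ the following holds. If $\|c\|\le R$ and (1.1) has a primal-dual solution with $\|(\bar x,\bar u)\|\le R$, then stage $i$ of Definition 3.4 ends within $(1+i)P^C$ sweeps, and

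$$\|x^i-\bar x\|\le(3\sqrt NR)^{1/2}\,(\nu/\mu^{1/2})^i\qquad\text{whenever }\mu^i\le\varepsilon_* \tag{3.11}$$

In particular, accuracy $\tau\in(0,1)$ is reached within $P^C\log^2(2/\tau)$ sweeps in total. Here $C$ depends only on $\omega$, $\mu$ and $\nu$.

**Proof** We work on $\mathcal E$ and let $C$ increase from line to line. Inequality (3.11) is Lemma 3.5(d) with $r\le\nu^i$ and $\varepsilon=\mu^i$.

We first show that every stage starts with

$$\psi\le\Psi:=2(\Lambda+R^2)/\mu^2$$

Stage 0 starts with $\psi=\frac12\|c+\bar x\|^2\le2R^2$. At the end of any stage $r^2/\varepsilon\le1$, so Lemma 3.5(c) gives $\psi_\varepsilon\le\Lambda+R^2/2$. Replacing $\varepsilon$ by $\mu\varepsilon$ replaces $x$ by $x/\mu$, and (3.7) gives $\psi_{\mu\varepsilon}\le(2\psi_\varepsilon+R^2)/\mu^2\le\Psi$.

Sweeps do not increase $\psi$, so $\Gamma\le\psi\le\Psi\le P^C$ throughout. By Lemma 3.5(b), $r^2\le P^C\sqrt\Gamma$. Stage $i$ therefore ends no later than the first time that

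$$\Gamma\le\nu^{4i}P^{-C} \tag{3.12}$$

Put $K:=C_\omega N\kappa^2(1+\Psi/\delta^2)$, which is at most $P^C$.

Suppose $\mu^i>\varepsilon_*$. Since $\Gamma$ is nonincreasing, summing (3.8) over $k$ sweeps gives $k\Gamma^2\le K\Psi^2$. In this case $\nu^{-i}<\varepsilon_*^{-\log\nu/\log\mu}\le P^C$. So (3.12) holds after $P^C$ sweeps.

Suppose $\mu^i\le\varepsilon_*$. Then $\Gamma=\psi$, and (3.8) becomes $\psi^+\le K(\psi-\psi^+)$, that is

$$\psi^+\le\frac K{K+1}\,\psi \tag{3.13}$$

So (3.12) holds after $(1+i)P^C$ sweeps.

By (3.11), accuracy $\tau$ is attained at a stage $i\le C\log(P/\tau)$. Summing the sweeps up to that stage completes the proof. ∎

**3.8 Remark** If $\varepsilon$ is held fixed once it is at most $\varepsilon_*$, then (3.13) and $\|x-\bar x\|^2\le2\psi$ give linear convergence sweep by sweep, and the total becomes $P^C\log(2/\tau)$. We do not claim that the exponents in $\varepsilon_*$ or in Theorem 3.7 are optimal.

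Noise in $c$ alone does not give the error bound (2.11). Minimize $cx$ subject to $x\ge1$ and $x\ge1-\tau$, with $c$ near 1 and $\tau>0$ arbitrarily small. The solution is $(x,u_1,u_2)=(1,c,0)$. The point $(1,0,c)$ lies at distance $\sqrt2\,c$ from it and has residual $\tau$.
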